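# The Smoothness Needed for Second-Order Optimality Conditions under Convex Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a $C^1$ function $f$ subject to $G(z)\in K$ in finite dimensions, where $K$ is closed and convex, at a Karush–Kuhn–Tucker point satisfying Robinson's constraint qualification. Optimality is tested by the second-order growth of the maximum of the Lagrangians along the critical cone. For every linearization and all concave moduli of continuity of $\nabla f$ and $\nabla G$, with $G$ at least as smooth as $f$, we characterize when this test is necessary and when it is sufficient. Consider problems with scalar constraints and an $n\times n$ matrix inequality vanishing at the reference point, with $f\in C^{1,\alpha}$, $G\in C^{1,\beta}$ and $0<\alpha\le\beta\le1$. The test is necessary for all of them if and only if $\beta+2^{1-n}\alpha>1$. It is sufficient for all of them if and only if $\alpha+2^{1-n}\beta>1$, and it then gives the exact growth constant. We also close the gap between the necessary and sufficient conditions of Thuy and Toan, and treat a discrete optimal control problem.

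**Mathematics Subject Classification.** 90C46, 90C22, 49J52, 49K21.

**Keywords.** Second-order optimality condition, Quadratic growth, Hölder continuous gradient, Critical cone, Error bound, Semidefinite constraint.

## 1. Introduction

Second-order conditions decide optimality by examining a Lagrangian on the critical cone. For $C^2$ data the theory is highly developed; see [5, 6, 13, 20] and, more recently, [4, 17, 19]. For $C^{1,1}$ data, Hiriart-Urruty et al. [9] used generalized Hessians, Ginchev et al. [7] used Dini derivatives, and Huy and Tuyen [11] and An and Tuyen [1] used second-order subdifferentials.

Thuy and Toan [22, Theorems 3.1 and 3.4] extended [11] to constraints $\mathcal H(z)=0$, $\mathcal F(z)\in\mathcal D$. They assume a $C^{1,1}$ objective, twice differentiable constraints, and a convex set $\mathcal D$ with closed radial cone. Their necessary condition concerns *some* second-order subgradient, whereas their sufficient condition concerns *all* of them. The latter also involves the asymptotic second-order tangent cone, in a way that confines the critical cone to a line (Lemma 2.4).

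Below $C^{1,1}$, results are available under pointwise stability assumptions [3], for finitely many inequalities [8, 14], and in terms of second-order subdifferentials [2, 18]. Huyen et al. [12, Section 6] list merely $C^1$ data as an open direction. We know of no published result that determines how much smoothness a given convex constraint requires.

We answer this question for the following test. At the reference point $0$, with $f(0)=0$ and $G(0)=0$, compare
$$q=\liminf_{\substack{z\to0,\ z\ne0\\ G(z)\in K}}\frac{2f(z)}{\|z\|^2}
\qquad\text{and}\qquad
\ell=\liminf_{\substack{d\to0,\ d\neq0\\ d\in C}}\ \max_{\lambda\in\Lambda}\frac{2\big(f(d)+\langle\lambda,G(d)\rangle\big)}{\|d\|^2},\tag{1}$$
where $C$ is the critical cone and $\Lambda\ne\emptyset$ is the multiplier set. Assume Robinson's constraint qualification, and let $\nabla f$ and $\nabla G$ have concave moduli of continuity $\omega$ and $\rho=O(\omega)$. Theorems 3.1 and 3.3 give exact criteria for necessity (with a curvature correction) and for sufficiency. They hold for every closed convex $K$ and involve only $\omega$, $\rho$ and the linearization. Theorem 3.7 evaluates them for families of cones:

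| Target cones $K$ | $q\le\ell$ for all problems iff | $q\ge\ell$ for all problems iff |
|---|---|---|
| $\mathbb S^n_+\times$ polyhedral, $\theta=2^{1-n}$ | $\rho(t)\,\omega(t)^\theta=o(t)$ | $\omega(t)\,\rho(t)^\theta=o(t)$ |
| all closed convex cones | $\rho(t)=O(t)$ | $\omega(t)=O(t)$ |

In the setting of [22] we obtain an exact formula for $q$. For $C^{1,1}$ objectives it needs no condition on the asymptotic cone, and under that condition it holds for all $C^1$ objectives.

Testing with the maximum of the Lagrangians goes back to Levitin, Milyutin and Osmolovskii [15], and the use of exact penalties with convex duality follows [5, 13]. For cones, the equality $q=\ell$ is classical for $C^2$ data [5] and is close to [7] for $C^{1,1}$ data. Our contribution is the range below $C^{1,1}$ and the converse statements. The thresholds refer to the test (1); we make no claim about other tests.

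Section 2 introduces and estimates two defects of the linearized problem. Section 3 contains the main theorems. Section 4 shows that no fixed multiplier can replace the maximum in (1), and gives the application to optimal control.

## 2. Preliminaries and Auxiliary Results

### 2.1. Preliminaries

All spaces are finite-dimensional and Euclidean, $\mathbb B$ is the closed unit ball, and $\mathbb S^n_+$ is the cone of positive semidefinite matrices in the space $\mathbb S^n$ of symmetric matrices. For a closed convex set $S$, we write $\sigma_S$ for its support function, $\Pi_S$ for the projection onto it, and $S^\circ$ for its polar cone.

We study the problem
$$\text{Minimize } f(z)\quad\text{subject to}\quad z\in\Omega:=G^{-1}(K),\tag{P}$$
where $f:Z\to\mathbb R$ and $G:Z\to Y$ are $C^1$ near a feasible point and $K\subset Y$ is closed and convex. After translations, this point is $0$, $f(0)=0$ and $G(0)=0\in K$. The *linearization* is the triple $(a,A,K)$, where $a=\nabla f(0)$ and $A=\nabla G(0)$. Put
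$$T=\operatorname{cl}\operatorname{cone}K,\qquad C=\{v:Av\in T,\ \langle a,v\rangle\le0\},\qquad \Lambda=\{\lambda\in T^\circ:a+A^*\lambda=0\}.$$
**Throughout the paper we assume**
$$AZ-T=Y\qquad\text{and}\qquad\Lambda\ne\emptyset.\tag{2}$$
The first condition is Robinson's constraint qualification. It is equivalent to $T^\circ\cap\ker A^*=\{0\}$, makes $\Lambda$ compact, and makes the second condition necessary for local optimality. It also provides $\kappa>0$ with
$$\operatorname{dist}(z,\Omega)\le\kappa\operatorname{dist}(G(z),K)\quad\text{for all $z$ near }0;\tag{3}$$
see [5, Sections 2.3 and 3.1]. The definitions give
$$\sigma_\Lambda(Aw+p)=\sigma_\Lambda(p)-\langle a,w\rangle,\qquad \sigma_\Lambda\le0\ \text{ on }T,\qquad \langle a,\cdot\rangle=0\ \text{ on }C.\tag{4}$$

A *modulus* is a continuous, nondecreasing, concave function $m:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Then $m(t)/t$ is nonincreasing, so $t=O(m(t))$ as $t\downarrow0$. Every bounded function on $(0,1]$ that tends to $0$ at $0$ is majorized by a modulus.

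Fix moduli $\omega$ and $\rho$ with $\rho=O(\omega)$. The pair $(f,G)$ is *of class $(\omega,\rho)$* if
$$\|\nabla f(z)-a\|=O(\omega(\|z\|)),\qquad\|\nabla G(z)-A\|=O(\rho(\|z\|))\qquad(z\to0).$$
We write $f\in C^{1,\omega}$ for the stronger property that $\|\nabla f(z)-\nabla f(z')\|\le c\,\omega(\|z-z'\|)$ for some $c$ and all $z,z'$ near $0$. Our positive results use the weaker property, and our counterexamples have the stronger one.

With $L(z,\lambda)=f(z)+\langle\lambda,G(z)\rangle$, define
$$\mathcal L(z,y)=\max_{\lambda\in\Lambda}\big[L(z,\lambda)-\langle\lambda,y\rangle\big]=f(z)+\sigma_\Lambda(G(z)-y),\qquad\mathcal L(z)=\mathcal L(z,0).$$
For a pair of class $(\omega,\rho)$, the function $\mathcal L(\cdot)$ is Lipschitz on $t\mathbb B$ with constant $O(\omega(t))$, because $\nabla_zL(0,\lambda)=0$ for $\lambda\in\Lambda$.

The numbers $q,\ell\in[-\infty,\infty]$ are given by (1), a lower limit over an empty set being $+\infty$. A local minimizer has $q\ge0$. The point $0$ is a *strict local minimizer of order 2* exactly when $q>0$.

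A *test sequence* is a sequence $(d_k,y_k)\in(C\setminus\{0\})\times K$ such that
$$t_k:=\|d_k\|\to0\qquad\text{and}\qquad y_k-Ad_k=O(t_k^2).$$
The vectors $y_k$ account for the curvature of $K$. If $K$ is a cone, one can take $y_k=Ad_k$.

Let $\sup^+$ denote the larger of a supremum and $0$. The *dual defect* and the *primal defect* of the linearization are
$$\Delta_N(y;\eta,\varepsilon)=\sup{}^+\big\{\varepsilon\operatorname{dist}(\lambda,\Lambda)+\langle\lambda,y\rangle-\sigma_K(\lambda):\ \|a+A^*\lambda\|\le\eta\big\},$$
$$\Delta_S(t;\eta,\varepsilon)=\sup{}^+\big\{\eta\operatorname{dist}(z,C)+\sigma_\Lambda(y):\ \|z\|=t,\ y\in K,\ \|y-Az\|\le\varepsilon\big\}.$$
Our two criteria are the following. The first refers to a given test sequence.
$$\Delta_N\big(y_k;M\omega(t_k),Mt_k\rho(t_k)\big)=o(t_k^2)\quad\text{for every }M>0,\tag{N}$$
$$\Delta_S\big(t;M\omega(t),Mt\rho(t)\big)=o(t^2)\ \text{ as }t\downarrow0\quad\text{for every }M>0.\tag{S}$$

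### 2.2. Auxiliary Results

Fix a $C^\infty$ function $\chi:Z\to[0,1]$ that equals $1$ on $\frac14\mathbb B$ and vanishes outside $\frac12\mathbb B$. The first lemma produces data of prescribed smoothness.

**Lemma 2.1.** *Let $t_k=\|z_k\|$ satisfy $0<t_{k+1}<t_k/4$, and put $\chi_k(z)=\chi((z-z_k)/t_k)$. Let $m$ be a modulus, and let $P_k$ be polynomial maps of degree at most two with uniformly bounded coefficients. Then the $\chi_k$ have disjoint supports, and*
$$\Phi(z)=\sum_kt_k\,m(t_k)\,\chi_k(z)\,P_k(z/t_k)$$
*belongs to $C^{1,m}$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$.*

*Proof.* The support of $\chi_k$ lies in $\{t_k/2\le\|z\|\le3t_k/2\}$, and these sets are disjoint. Hence $\Phi$ is smooth away from $0$ and $\Phi(z)=o(\|z\|)$. The derivatives of the $k$th term at $z$ and $z'$ differ by at most
$$c\,m(t_k)\min\{1,\|z-z'\|/t_k\}\le c\,m(\|z-z'\|),$$
with $c$ independent of $k$. At most two terms contribute to $\nabla\Phi(z)-\nabla\Phi(z')$. □

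Next we bound the defects from above. Put $\pi(u)=\max\{\langle a,u\rangle,0\}+\operatorname{dist}(Au,T)$, so that $C=\pi^{-1}(0)$.

**Lemma 2.2.** *Let $\gamma,\delta\in(0,1]$ and $c>0$.*

(a) *Condition* (N) *holds for every test sequence in each of the following cases:*

- *$\rho(t)=O(t)$;*
- *$K$ is a cone, $\operatorname{dist}(\lambda,\Lambda)\le c\|a+A^*\lambda\|^\delta$ for all $\lambda\in K^\circ$ near $\Lambda$, and $\rho(t)\omega(t)^\delta=o(t)$.*

(b) *Condition* (S) *holds in each of the following cases:*

- *$\omega(t)=O(t)$;*
- *$\operatorname{dist}(u,C)\le c\,\pi(u)^\gamma$ for all unit vectors $u$, and $\omega(t)\rho(t)^\gamma=o(t)$.*

*Proof.* (a) Fix $M$. Consider any vectors $\lambda_k$, along any subsequence, that are admissible in the supremum in (N) and give a positive value. Then
$$0\le\sigma_K(\lambda_k)\le Mt_k\rho(t_k)\operatorname{dist}(\lambda_k,\Lambda)+\|y_k\|\|\lambda_k\|=o(1+\|\lambda_k\|).$$
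The function $\sigma_K(\lambda)+\|A^*\lambda\|$ is lower semicontinuous and positively homogeneous. By (2) it is positive for $\lambda\neq0$, so it is at least $c_0\|\lambda\|$ for some $c_0>0$. It follows that $(\lambda_k)$ is bounded and $\sigma_K(\lambda_k)\to0$. Hence all its cluster points lie in $\Lambda$.

Since $\langle\lambda_k,y_k\rangle\le\sigma_K(\lambda_k)$, the value at $\lambda_k$ is at most
$$Mt_k\rho(t_k)\operatorname{dist}(\lambda_k,\Lambda)=o(t_k\rho(t_k)).$$
This settles the first case. In the second case $\lambda_k\in K^\circ$, because $\sigma_K(\lambda_k)$ is finite. The same bound is then $O(t_k\rho(t_k)\omega(t_k)^\delta)=o(t_k^2)$.

(b) Fix $M$, and let $(z,y)$ be admissible in the supremum in (S) and give a positive value. Put $u=z/t$ and $s=\operatorname{dist}(u,C)\le1$. By (4), the value is at most $Mt\omega(t)s$, and
$$0<Mt\omega(t)s+\sigma_\Lambda(y-Az)-t\langle a,u\rangle.$$
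Also $\operatorname{dist}(Au,T)\le M\rho(t)$. Therefore $\pi(u)\le c_1(\rho(t)+\omega(t)s)$, where $c_1$ depends only on $M$ and $\Lambda$. By compactness of the unit sphere, $s\to0$ uniformly as $t\downarrow0$. This settles the first case.

In the second case,
$$s\le c_2\big(\rho(t)+\omega(t)s\big)^\gamma\le c_2\rho(t)^\gamma+c_2\frac{\omega(t)\rho(t)^\gamma}{\rho(t)}\,s.$$
The last fraction tends to $0$. Thus $s=O(\rho(t)^\gamma)$ and $Mt\omega(t)s=o(t^2)$. □

The following error bound is due to Sturm [21] for affine sets; see Lourenço [16] for additional polyhedral constraints. We include the short facial reduction proof. It uses Hoffman's theorem [10], by which the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

**Lemma 2.3.** *Let $E$ be a Euclidean space, $Q=\mathbb S^n_+\times E$, and let $P\subset\mathbb S^n\times E$ be a polyhedron that meets $Q$. On every bounded set there is $c$ such that*
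$$\operatorname{dist}(x,P\cap Q)\le c\,\varepsilon^{2^{1-n}},\qquad\text{where }\varepsilon=\operatorname{dist}(x,P)+\operatorname{dist}(x,Q).$$

*Proof.* We use induction on $n$. The case $n=1$ is Hoffman's theorem. Let $n\ge2$. If $\hat x+r\mathbb B\subset Q$ for some $\hat x\in P$ and $r>0$, then $(r\Pi_Px+\varepsilon\hat x)/(r+\varepsilon)\in P\cap Q$, and the distance is $O(\varepsilon)$.

Otherwise, separation gives $W\in\mathbb S^n_+\setminus\{0\}$ with $\langle W,X\rangle\le0$ for all $(X,u)\in P$. Let $\xi$ be a unit eigenvector of $W$ with positive eigenvalue. The subspace $F=\{(X,u):X\xi=0\}\cong\mathbb S^{n-1}\times E$ contains $P\cap Q$. For $(X,u)=\Pi_Qx$ we have $\langle W,X\rangle=O(\varepsilon)$, and so
$$\|X\xi\|^2\le\|X\|\langle X\xi,\xi\rangle=O(\varepsilon).$$
Thus $x'=\Pi_F(X,u)$ lies in $Q\cap F$ and within $O(\sqrt\varepsilon)$ of $x$. By Hoffman's theorem, $\operatorname{dist}(x',P\cap F)=O(\sqrt\varepsilon)$. Apply the induction hypothesis in $F$ to $x'$. □

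For $v\in C$, put $T_v=\operatorname{cl}(T+\mathbb RAv)$. If $Av\in\operatorname{cone}K$, this set is both the second-order tangent set and the asymptotic second-order tangent cone to $K$ at $0$ in the direction $Av$ [22, Section 2.1 and Lemma 2.5]. Hypothesis (15) of [22] therefore reads
$$\langle a,u\rangle>0\quad\text{whenever } v\in C\setminus\{0\},\ u\in v^\perp\setminus\{0\},\ Au\in T_v.\tag{5}$$

**Lemma 2.4.** *If* (5) *holds, then $C$ is contained in a line, and $\operatorname{dist}(u,C)\le c\,\pi(u)$ for some $c$ and all unit vectors $u$.*

*Proof.* If $v,v'\in C$ were linearly independent, the component of $v'$ orthogonal to $v$ would violate (5), by (4).

Suppose that unit vectors $x_k\notin C$ satisfy $\pi(x_k)=o(\operatorname{dist}(x_k,C))$. Along a subsequence, $x_k\to v\in C$. Write $x_k=s_kv+u_k$ with $u_k\perp v$. For large $k$ we have $s_k>0$, so $\|u_k\|\ge\operatorname{dist}(x_k,C)$. Both $\langle a,u_k\rangle$ and $\operatorname{dist}(Au_k,T_v)$ are at most $\pi(x_k)=o(\|u_k\|)$. A cluster point of $u_k/\|u_k\|$ then violates (5). □

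The last lemma bounds the defects from below.

**Lemma 2.5.** *Let $Q$ be a pointed closed convex cone with nonempty interior. Let $V$ be a subspace with $V\cap Q=\mathbb R_+\bar u$, where $\|\bar u\|=1$, and let $e$ be a modulus. Suppose that there are points $u(s)\in Q$, tending to $\bar u$ as $s\downarrow0$, such that*
$$\operatorname{dist}(u(s),V)\le s,\qquad\operatorname{dist}(\Pi_Vu(s),\mathbb R_+\bar u)\ge e(s).$$

(a) *For $K=-Q^\circ$ there is a linearization satisfying* (2) *with the following property: if* (N) *holds for all test sequences $(d_k,Ad_k)$, then $\rho(t)e(\omega(t))=o(t)$.*

(b) *For $K=Q\times\mathbb R_+$ there is a linearization satisfying* (2) *for which* (S) *implies $\omega(t)e(\rho(t))=o(t)$.*

*Proof.* (a) Choose $b\in\operatorname{int}K$ with $\langle b,\bar u\rangle=1$. On $Z=V^\perp\times\mathbb R^2$, put $A(u,\tau,x)=u+\tau b$ and $a=(0,1,0)$. The range of $A$ meets $\operatorname{int}K$, and
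$$a+A^*\lambda=(\Pi_{V^\perp}\lambda,\ 1+\langle b,\lambda\rangle,\ 0).$$
Since $K^\circ=-Q$, we get $\Lambda=\{-\bar u\}$, and (2) holds. For $t>0$, the vector $d=(0,0,t)$ is critical and $Ad=0$.

Take $s=\omega(t)$ and $\lambda=-u(s)/\langle b,u(s)\rangle$. For small $t$ we have $\sigma_K(\lambda)=0$, $\|a+A^*\lambda\|\le2s$ and $\operatorname{dist}(\lambda,\Lambda)\ge e(s)/2$. Hence
$$\Delta_N(0;2\omega(t),2t\rho(t))\ge t\rho(t)e(\omega(t)).$$

(b) Choose $b\in\operatorname{int}Q$. On $Z=V\times\mathbb R$, put $A(u,\tau)=(u+\tau b,\tau)$ and $a=(0,1)$. Then $A(0,1)\in\operatorname{int}K$, $(0,-1)\in\Lambda$ and $C=\mathbb R_+(\bar u,0)$.

Take $s=\rho(t)$, $\nu=\|\Pi_Vu(s)\|$, $z=\frac t\nu(\Pi_Vu(s),0)$ and $y=\frac t\nu(u(s),0)$. Then $\sigma_\Lambda(y)=0$ and $\nu\to1$. For small $t$ this pair gives
$$\Delta_S(t;2\omega(t),2t\rho(t))\ge t\omega(t)e(\rho(t)).\qquad\square$$

## 3. Optimality Conditions for Mathematical Programming Problems

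Fix a linearization $(a,A,K)$ satisfying (2) and moduli $\rho=O(\omega)$. Up to Remark 3.6, all pairs $(f,G)$ have this linearization.

### 3.1. Second-Order Necessary Optimality Conditions

**Theorem 3.1.** *Let $(d_k,y_k)$ be a test sequence.*

(a) *If* (N) *holds, then every pair of class $(\omega,\rho)$ satisfies*
$$\liminf_{k\to\infty}\frac{2\mathcal L(d_k,y_k)}{\|d_k\|^2}\ge q.\tag{6}$$
*In particular, the left side is nonnegative if $0$ is a local minimizer of* (P).

(b) *If* (N) *fails, there are $f\in C^{1,\omega}$ and $G\in C^{1,\rho}$ for which $0$ is a strict local minimizer of order 2 and the left side of* (6) *is negative.*

*Proof.* (a) Fix $R>\kappa\|a\|$ with $\Lambda\subset R\mathbb B$, where $\kappa$ is as in (3). A diagonal argument gives $M_k\to\infty$ with
$$\Delta_N\big(y_k;M_k\omega(t_k),M_kt_k\rho(t_k)\big)=o(t_k^2).$$
We take $k$ large and drop it from $d_k,y_k,t_k$. Put $\eta=M_k\omega(t)$ and $p=G(d)-y$. Then $t/\eta\to0$. Since $p=O(t\rho(t))$, we also have $\|p\|\le M_kt\rho(t)$.

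Consider the convex function
$$\psi(w)=\langle a,w\rangle+R\operatorname{dist}(G(d)+Aw,K)+\eta\|w\|.$$
From $R\operatorname{dist}(\cdot,K)\ge\sigma_\Lambda$ and (4) we get
$$\psi(w)\ge\sigma_\Lambda(G(d))+\eta\|w\|\ge\sigma_\Lambda(p)-R\|y-Ad\|+\eta\|w\|.\tag{7}$$
So $\psi$ has a minimizer $w$. By Fermat's rule, there is a subgradient $\lambda$ of $R\operatorname{dist}(\cdot,K)$ at $x=G(d)+Aw$ such that
$$\|a+A^*\lambda\|\le\eta,\qquad\langle a+A^*\lambda,w\rangle=-\eta\|w\|.$$
Fenchel's equality gives $R\operatorname{dist}(x,K)=\langle\lambda,x\rangle-\sigma_K(\lambda)$. Consequently,
$$\begin{aligned}\psi(w)&=\langle\lambda,p\rangle+\langle\lambda,y\rangle-\sigma_K(\lambda)\\&\le\sigma_\Lambda(p)+\|p\|\operatorname{dist}(\lambda,\Lambda)+\langle\lambda,y\rangle-\sigma_K(\lambda)\le\sigma_\Lambda(p)+o(t^2).\end{aligned}\tag{8}$$
By (7) and (8), $\eta\|w\|=O(t^2)$, and therefore $w=o(t)$.

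Put $z=d+w$. Both $f(z)-f(d)-\langle a,w\rangle$ and $G(z)-G(d)-Aw$ are $O(\omega(t)\|w\|)$. As $M_k\to\infty$, the term $\eta\|w\|$ absorbs these errors. Thus
$$f(z)+R\operatorname{dist}(G(z),K)\le f(d)+\psi(w)\le\mathcal L(d,y)+o(t^2).$$
By (3), there is $\hat z\in\Omega$ with
$$\|\hat z-z\|\le\kappa\operatorname{dist}(G(z),K)\le\kappa\|G(z)-y\|=o(t).$$
Near $0$, the function $f$ is Lipschitz with constant $R/\kappa$. Hence $f(\hat z)\le\mathcal L(d,y)+o(t^2)$. Since $\|\hat z\|/t\to1$, this proves (6).

(b) Note that $\varepsilon\operatorname{dist}(\lambda,\Lambda)=\max_{\|p\|\le\varepsilon}[\langle\lambda,p\rangle-\sigma_\Lambda(p)]$. Passing to a subsequence with $t_{k+1}<t_k/4$, we therefore find $M,c>0$ and vectors $\lambda_k,p_k$ such that
$$\|a+A^*\lambda_k\|\le M\omega(t_k),\qquad\|p_k\|\le Mt_k\rho(t_k),$$
$$\langle\lambda_k,p_k+y_k\rangle-\sigma_K(\lambda_k)\ge\sigma_\Lambda(p_k)+ct_k^2.\tag{9}$$
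Put $b_k=p_k+y_k-Ad_k=O(t_k\rho(t_k))$ and $\chi_k(z)=\chi((z-d_k)/t_k)$. For a constant $B>0$, let
$$g_k(z)=-\sigma_\Lambda(p_k)-ct_k^2-\langle a+A^*\lambda_k,z-d_k\rangle+B\,\frac{\omega(t_k)}{t_k}\|z-d_k\|^2.$$
On the support of $\chi_k$, the first three terms are $O(t_k\omega(t_k))$, and so is $\sigma_\Lambda(b_k)$. We can thus fix $B$ so large that, for all $k$,
$$\sigma_\Lambda(b_k)+g_k(z)\ge0\quad\text{whenever }t_k/4\le\|z-d_k\|\le t_k/2.\tag{10}$$
Define
$$G(z)=Az+\sum_k\chi_k(z)b_k,\qquad f(z)=\langle a,z\rangle+\frac c2\|z\|^2+\sum_k\chi_k(z)g_k(z).$$
By Lemma 2.1, these maps have the required smoothness and linearization. Since $G(d_k)-y_k=p_k$, we have $\mathcal L(d_k,y_k)=-ct_k^2/2$. It remains to show that $f(z)\ge\frac c2\|z\|^2$ for $z\in\Omega$.

Suppose first that $\|z-d_k\|\le t_k/4$ for some $k$. Then $\chi_k(z)=1$ and $A(z-d_k)+p_k+y_k=G(z)\in K$. Using $\langle a,d_k\rangle=0$ and (9), we obtain
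$$\begin{aligned}\langle a,z\rangle+g_k(z)&\ge-\langle\lambda_k,A(z-d_k)\rangle-\sigma_\Lambda(p_k)-ct_k^2\\&\ge\langle\lambda_k,p_k+y_k\rangle-\sigma_K(\lambda_k)-\sigma_\Lambda(p_k)-ct_k^2\ge0.\end{aligned}$$
For any other $z\in\Omega$, the inequality $\sigma_\Lambda(G(z))\le0$ and (4) give $\langle a,z\rangle\ge\sum_k\chi_k(z)\sigma_\Lambda(b_k)$. The claim then follows from (10). □

**Remark 3.2.** Let $v\in C$ be a unit vector, and let $h$ belong to the second-order tangent set of $K$ at $0$ in the direction $Av$. Then there is a test sequence $d_k=t_kv$, $y_k=t_kAv+\frac12t_k^2h+o(t_k^2)$. For $C^2$ data, (6) becomes the classical condition [5, 6]
$$\max_{\lambda\in\Lambda}\big[\nabla^2_{zz}L(0,\lambda)(v,v)-\langle\lambda,h\rangle\big]\ge q.$$
By Lemma 2.2(a), if $\nabla G$ is Lipschitz, then (6) holds for every $C^1$ objective and every closed convex $K$. The assumptions $f\in C^{1,1}$ and $T=\operatorname{cone}K$ of [22, Theorem 3.1] are not needed for it.

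### 3.2. Second-Order Sufficient Optimality Conditions

**Theorem 3.3.** (a) *If* (S) *holds, then $q\ge\ell$ for every pair of class $(\omega,\rho)$. In particular, $\ell>0$ implies that $0$ is a strict local minimizer of order 2.*

(b) *If* (S) *fails, there are $f\in C^{1,\omega}$ and $G\in C^{1,\rho}$ for which $\ell>0$ and $0$ is not a local minimizer.*

*Proof.* (a) Let $m<\ell$ be a real number. The function $\mathcal L-\frac m2\|\cdot\|^2$ is nonnegative on $C$ near $0$. Choose $M$ such that, for small $t$, this function is $M\omega(t)$-Lipschitz on $t\mathbb B$ and $\|G(z)-Az\|\le Mt\rho(t)$ on $t\mathbb B$.

Let $z\in\Omega$, with $t=\|z\|$ small. Since $\Pi_Cz\in t\mathbb B$,
$$\begin{aligned}f(z)-\frac m2t^2&=\mathcal L(z)-\frac m2\|z\|^2-\sigma_\Lambda(G(z))\\&\ge-M\omega(t)\operatorname{dist}(z,C)-\sigma_\Lambda(G(z))\ge-\Delta_S\big(t;M\omega(t),Mt\rho(t)\big).\end{aligned}$$
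By (S), $q\ge m$.

(b) There are $M,c>0$, points $z_k$ whose norms $t_k$ satisfy $0<t_{k+1}<t_k/4$, and points $y_k\in K$ such that $b_k=y_k-Az_k$ has norm at most $Mt_k\rho(t_k)$ and
$$M\omega(t_k)\operatorname{dist}(z_k,C)+\sigma_\Lambda(y_k)\ge ct_k^2.\tag{11}$$
As $\sigma_\Lambda(y_k)\le0$, we have $z_k\notin C$. Let $n_k$ be the unit vector in the direction of $z_k-\Pi_Cz_k$. Then $n_k\in C^\circ$ and $\langle n_k,z_k\rangle=\operatorname{dist}(z_k,C)$. With $\chi_k$ as in Lemma 2.1, define
$$G(z)=Az+\sum_k\chi_k(z)b_k,$$
$$f(z)=\langle a,z\rangle+\frac c2\|z\|^2-\sum_k\chi_k(z)\big[\sigma_\Lambda(b_k)+M\omega(t_k)\langle n_k,z\rangle\big].$$
That lemma gives the required smoothness and linearization. By (4),
$$\mathcal L(z)=\frac c2\|z\|^2-M\sum_k\chi_k(z)\,\omega(t_k)\langle n_k,z\rangle.$$
Hence $\ell\ge c$. However, $G(z_k)=y_k\in K$, and (11) gives
$$f(z_k)=\mathcal L(z_k)-\sigma_\Lambda(y_k)\le-\frac c2t_k^2<0.\qquad\square$$

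### 3.3. No-Gap Conditions and Sharp Thresholds

For a cone $K$, the number $\ell$ is the infimum of the left sides of (6) over the test sequences $(d_k,Ad_k)$. The two theorems therefore give the following.

**Corollary 3.4.** *Let $K$ be a cone. Then $q\le\ell$ for all pairs of class $(\omega,\rho)$ if and only if* (N) *holds for all test sequences $(d_k,Ad_k)$. Likewise, $q\ge\ell$ for all such pairs if and only if* (S) *holds.*

We now turn to the setting of [22]. For $v\in C$, put $\ell(v)=\liminf_{t\downarrow0}2\mathcal L(tv)/t^2$.

**Corollary 3.5.** *Suppose that $T=\operatorname{cone}K$, $C\ne\{0\}$, $f$ is $C^1$, and $\|\nabla G(z)-A\|=O(\|z\|)$. Then $q\le\ell(v)$ for every unit vector $v\in C$. If, in addition, either $\|\nabla f(z)-a\|=O(\|z\|)$ or* (5) *holds, then*
$$q=\min\{\ell(v):v\in C,\ \|v\|=1\}.\tag{12}$$

*Proof.* The pair is of class $(\omega,\rho)$ with $\rho(t)=t$ and some modulus $\omega$. For $v\in C$ we have $tAv\in K$ for small $t>0$. So the first assertion follows from Theorem 3.1 and Lemma 2.2(a).

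In the first additional case we may take $\omega(t)=t$. Then (S) holds by Lemma 2.2(b), and $q\ge\ell$. Take $d_k\in C$ realizing $\ell$, with $d_k/\|d_k\|\to v$. The Lipschitz estimate for $\mathcal L$ gives $\mathcal L(d_k)-\mathcal L(\|d_k\|v)=o(\|d_k\|^2)$. Thus $\ell(v)\le\ell\le q$.

Under (5), Lemma 2.4 and Lemma 2.2(b) with $\gamma=1$ give (S), since $t\,\omega(t)=o(t)$. Moreover, $C$ contains at most two unit vectors, so $\ell$ equals the minimum in (12). □

**Remark 3.6.** The problem of [22] is (P) with $G=(\mathcal H,\mathcal F)$ and $K=\{0\}\times\mathcal D$, up to translation. Its regularity hypotheses imply Robinson's condition, and its first-order condition is then equivalent to $\Lambda\ne\emptyset$. Let $G$ be $C^1$ and twice Fréchet differentiable at $0$. Conic duality under (2) gives, for $v\in C\setminus\{0\}$,
$$\ell(v)=\liminf_{t\downarrow0}\frac{2f(tv)}{t^2}+\inf\big\{\langle a,w\rangle:\ w\perp v,\ Aw+\nabla^2G(0)(v,v)\in T_v\big\}.\tag{13}$$
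Under (5) the infimum is attained, since an unbounded minimizing sequence would yield a direction violating (5).

For $f\in C^{1,1}$, let $\partial_S^2f(0)(v)$ be the symmetric second-order subdifferential. By the Taylor formula [11, Corollary 2.1], the first term of (13) lies between the least and the greatest value of $\langle z^*,v\rangle$ over $z^*\in\partial_S^2f(0)(v)$. The second-order inequalities of [22, Theorems 3.1 and 3.4] result from replacing that term by the greatest and by the least value, respectively. The remaining assertions of [22, Theorem 3.1] follow from $\emptyset\neq\Lambda\subset T_v^\circ$. So (12) contains both theorems.

Here we read the second-order constraint of [22] in the standard form (13). It is printed there with $\nabla^2\mathcal F(0)(v,v)$ inside the direction argument of the tangent set. Read literally, the necessary condition would fail for $\min\{z_2:z_1^2-z_2\le0\}$.

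The gap removed by (12) is real. For $f(x)=x^2(c+\cos\ln|x|)$, a variant of [22, Example 4.1], we have $\partial_S^2f(0)(1)=[2c-\sqrt{10},2c+\sqrt{10}]$. The conditions of [22] leave all $|c|\le\sqrt{10}/2$ undecided, while (12) gives $q=2(c-1)$.

We next let the linearization vary, always subject to (2). Let $\mathcal K_1$ be the family of polyhedral convex cones. For $n\ge2$, let $\mathcal K_n$ consist of the cones $\mathbb S^n_+\times P$ with $P\in\mathcal K_1$, where the factor $P$ may be absent.

**Theorem 3.7.** *Let $n\ge1$ and $\theta=2^{1-n}$.*

(a) *The inequality $q\le\ell$ holds for all problems of class $(\omega,\rho)$ with $K\in\mathcal K_n$ if and only if $\rho(t)\omega(t)^\theta=o(t)$.*

(b) *The inequality $q\ge\ell$ holds for all these problems if and only if $\omega(t)\rho(t)^\theta=o(t)$. In that case $q=\ell$.*

(c) *The inequality $q\le\ell$ holds for all problems of class $(\omega,\rho)$ with $K$ an arbitrary closed convex cone if and only if $\rho(t)=O(t)$. The inequality $q\ge\ell$ holds for all of them if and only if $\omega(t)=O(t)$.*

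*Whenever one of these conditions fails, there is a problem in the corresponding family, with $f\in C^{1,\omega}$ and $G\in C^{1,\rho}$, for which the inequality fails and $q$ and $\ell$ have opposite signs.*

*Proof.* We first prove the "if" parts. Let $K=\mathbb S^n_+\times P$ and $A=(A_1,A_2)$. Apply Lemma 2.3 and Hoffman's theorem to the polyhedra
$$\{(W,\nu):\nu\in P^\circ,\ a+A^*(-W,\nu)=0\},\qquad\{(X,z):X=A_1z,\ A_2z\in P,\ \langle a,z\rangle\le0\}.$$
This gives the two error bounds in Lemma 2.2 with $\delta=\gamma=\theta$. For $\mathcal K_1$, Hoffman's theorem alone suffices. Lemma 2.2 and Corollary 3.4 now yield the "if" parts of (a), (b) and (c). Since $\rho=O(\omega)$, the condition in (b) implies that in (a), and so gives $q=\ell$.

For the converses we apply Lemma 2.5 to two cones. For $n\ge2$ we use Sturm's example [21]. Take $Q=\mathbb S^n_+=-Q^\circ$ and
$$V=\{X\in\mathbb S^n:\ X_{11}=0,\ X_{j+1,j+1}=X_{jn}\ \ (1\le j\le n-2)\}.$$
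A positive semidefinite matrix with a zero diagonal entry has the corresponding row zero. Hence $V\cap Q=\mathbb R_+E_{nn}$, where $E_{jj}$ denote the diagonal matrix units. Let
$$u(s)=\xi\xi^T,\qquad\xi=(s^{1/2},s^{1/4},\dots,s^{2^{1-n}},1)^T.$$
Then $u(s)\to E_{nn}$ and $\Pi_Vu(s)=u(s)-sE_{11}$. The $(n-1,n)$ entry of this projection is $s^\theta$. So Lemma 2.5 applies with $e(s)=s^\theta$, and Corollary 3.4 gives the "only if" parts of (a) and (b).

For an arbitrary modulus $e$, let $Q\subset\mathbb R^3$ be the cone generated by the compact convex set
$$\{(1,\xi_2,\xi_3):\ 0\le\xi_3\le1,\ |\xi_2|\le e(\xi_3)\}.$$
Lemma 2.5 applies with $V=\{\xi_3=0\}$ and $u(s)=(1,e(s),s)$. For $e(s)=s$ the cone is polyhedral, which settles $n=1$.

If $\omega(t)\ne O(t)$, then $t/\omega(t)\to0$ by concavity. Choose a modulus $e$ with $e(t)\ge t/\omega(t)$ near $0$. Since $t=O(\rho(t))$, we have $e(t)=O(e(\rho(t)))$, and so $\omega(t)e(\rho(t))\ne o(t)$. Thus (S) fails in Lemma 2.5(b). If $\rho(t)\ne O(t)$, choose $e(t)\ge t/\rho(t)$ and use Lemma 2.5(a) in the same way. This proves (c).

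The last assertion follows from Theorems 3.1(b) and 3.3(b). □

**Remark 3.8.** For $\omega(t)=t^\alpha$ and $\rho(t)=t^\beta$ with $0<\alpha\le\beta\le1$, the conditions in (a) and (b) are $\beta+\theta\alpha>1$ and $\alpha+\theta\beta>1$. If all data are $C^{1,\alpha}$, then $q=\ell$ holds throughout $\mathcal K_n$ exactly when
$$\alpha>\frac{2^{n-1}}{2^{n-1}+1}.$$

The positive results also cover sets that are $C^2$-cone reducible [5, Section 3.4.4]. Let $K=\Xi^{-1}(K')$ near $0$, where $K'$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(0)=0$ and $\nabla\Xi(0)$ is onto. The pair $(f,\Xi\circ G)$ with target $K'$ is again of class $(\omega,\rho)$, satisfies (2), and has the same $q$. Its Lagrangian at a multiplier $\mu$ is
$$L(d,\nabla\Xi(0)^*\mu)+\tfrac12\langle\mu,\nabla^2\Xi(0)(Ad,Ad)\rangle+o(\|d\|^2),$$
which contains the usual curvature term. For a matrix inequality of any size, $K'=\mathbb S^n_+$, where $n$ is the dimension of the kernel of the constraint matrix at the reference point.

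## 4. Example and Application

### 4.1. An Example

The usual necessary condition assigns one multiplier to each critical direction. For $C^{1,\alpha}$ data that form fails, however close $\alpha<1$ is to $1$. The maximum in (1) must be taken before the limit.

**Example 4.1.** Let $Z=\mathbb R^2$, $K=\mathbb S^2_+$, $0<\varepsilon<1/6$, and
$$f(x,s)=s-x^2,\qquad G(x,s)=sI-B(x),\qquad B(x)=\begin{pmatrix}0&2|x|^{2-\varepsilon}\\2|x|^{2-\varepsilon}&-|x|^{2-2\varepsilon}\end{pmatrix}.$$
The data are $C^{1,\alpha}$ with $\alpha=1-2\varepsilon>2/3$. We have $A(x,s)=sI$, $C=\mathbb R\times\{0\}$ and
$$\Lambda=\{-W:\ W\in\mathbb S^2_+,\ \operatorname{tr}W=1\},$$
so (2) holds. The largest eigenvalue of $B(x)$ is
$$\tfrac12|x|^{2-2\varepsilon}\Big(\sqrt{1+16|x|^{2\varepsilon}}-1\Big)=4x^2+o(x^2).$$
Hence $\mathcal L(x,0)=3x^2+o(x^2)$. Theorem 3.7 gives $q=\ell=6$, so the origin is a strict local minimizer of order 2.

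For a fixed multiplier, however,
$$L((x,s),-W)=-x^2+4W_{12}|x|^{2-\varepsilon}-W_{22}|x|^{2-2\varepsilon}.$$
If $W_{22}=0$, then $W_{12}=0$. If $W_{22}>0$, the last term dominates the middle one. In both cases $L((x,s),-W)\le-x^2$ near the origin. Thus every single Lagrangian decreases at least quadratically in every nonzero critical direction. No curvature term compensates for this, because $K$ is a cone and $A$ vanishes on $C$.

### 4.2. Application to an Optimal Control Problem

Write $z_k=(x_k,u_k)$ for $0\le k<N$ and $z_N=x_N$. We minimize $\sum_{k=0}^Nh_k(z_k)$ subject to
$$x_0=c,\qquad x_{k+1}=\varphi_k(z_k),\quad g_k(z_k)\le0\quad(0\le k<N),\qquad-g_N(x_N)\in\mathbb S^n_+.$$
Without the terminal constraint this is the problem of [22, Section 4.2]. Let $\bar z$ be admissible with $g_N(\bar x_N)=0$, let $I=\{k<N:g_k(\bar z_k)=0\}$, and put $\theta=2^{1-n}$. If there is no terminal constraint, put $\theta=1$ and omit all terms involving $g_N$.

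A *variation* is a vector $d$, with $d_k=(\xi_k,\zeta_k)$ for $k<N$ and $d_N=\xi_N$, such that $\xi_0=0$ and $\xi_{k+1}=\nabla\varphi_k(\bar z_k)d_k$. It is *critical* if
$$\nabla g_k(\bar z_k)d_k\le0\ \ (k\in I),\qquad-\nabla g_N(\bar x_N)\xi_N\in\mathbb S^n_+,\qquad\sum_{k=0}^N\nabla h_k(\bar z_k)d_k\le0.$$
Define the Hamiltonians
$$H_k=h_k+\langle p_{k+1},\varphi_k\rangle+\mu_kg_k\quad(k<N),\qquad H_N=h_N+\langle W,g_N\rangle.$$
Let $\mathcal M$ be the set of triples $(p,\mu,W)$ such that $\mu\ge0$, $\mu_k=0$ for $k\notin I$, $W\in\mathbb S^n_+$, and
$$\nabla H_k(\bar z_k)=(p_k,0)\quad(k<N),\qquad\nabla H_N(\bar x_N)=p_N.$$
We make two assumptions.

$(H_1)$ Near $\bar z$, all $h_k$ are $C^{1,\omega}$ and all $\varphi_k,g_k$ are $C^{1,\rho}$, where $\rho=O(\omega)$ and $\omega(t)\rho(t)^\theta=o(t)$.

$(H_2)$ Some variation satisfies $\nabla g_k(\bar z_k)d_k<0$ for all $k\in I$ and makes $\nabla g_N(\bar x_N)\xi_N$ negative definite.

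**Theorem 4.2.** *Assume $(H_1)$ and $(H_2)$. If $\bar z$ is a local minimizer, then $\mathcal M\ne\emptyset$. If $\mathcal M\ne\emptyset$, the growth constant at $\bar z$ is*
$$q=\liminf_{\substack{d\to0,\ d\ne0\\ d\ \mathrm{critical}}}\ \frac2{\|d\|^2}\max_{(p,\mu,W)\in\mathcal M}\sum_{k=0}^N\big[H_k(\bar z_k+d_k)-H_k(\bar z_k)-\nabla H_k(\bar z_k)d_k\big].$$
*This quantity is nonnegative at a local minimizer. It is positive if and only if $\bar z$ is a strict local minimizer of order 2.*

*Proof.* Discard the inactive inequalities and translate $\bar z$ to $0$. The problem takes the form (P) with $K\in\mathcal K_n$, or $K\in\mathcal K_1$ if there is no terminal constraint. The derivative of the equality constraints is onto, since the linearized state equations can be solved recursively for any right side. Together with $(H_2)$, this gives Robinson's condition.

The set $\mathcal M$ is the multiplier set, up to the sign of $W$, which proves the first assertion. The critical variations form $C$, and the sum above is the increment of the Lagrangian. Theorem 3.7(b) completes the proof. □

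**Remark 4.3.** In [22, Theorem 4.2], the cost $h_0$ is $C^{1,1}$, the other costs are $C^2$, and the constraints are twice differentiable. For that problem $\theta=1$. Theorem 4.2 therefore gives the exact growth constant when all costs are merely $C^1$ and the constraints are $C^{1,1}$. It also does so when the costs are $C^{1,\alpha}$ and the constraints are $C^{1,\beta}$, with $\alpha\le\beta$ and $\alpha+\beta>1$.
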